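# A Universal Law of Speciation in Generative Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** During denoising, the trajectories of a diffusion model commit to one of the classes of the data. We determine when and how this happens for every finite mixture of classes satisfying a Poincaré inequality. No Gaussianity, independence, symmetry or separation of the means is assumed. Outside a final time interval of order $\log\log n$ in dimension $n$, the whole process of class probabilities is close to that of a mixture of point masses, located at the cumulant tensors of the classes. This gives an explicit formula for the speciation time and a universal transition curve. The formula proves the first- and second-moment predictions of the physics literature in their range of validity and extends them to all orders. The time range is optimal up to an additive term that may diverge arbitrarily slowly. We prove the corresponding fixed-time law on high-dimensional spheres and on powers of any compact Riemannian manifold, where it is expressed through the Laplace–Beltrami spectrum. The Euclidean law is stable under mean-square errors in the score.

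## 1 Introduction

Diffusion models generate data by reversing a process that turns samples into noise. Along the reverse dynamics, the class of the final sample is decided long before its details are. The time at which this happens is the *speciation time*. A basic problem is to compute it from the data distribution.

Raya and Ambrogioni [1] described speciation as symmetry breaking. Biroli, Bonnaire, de Bortoli and Mézard [2] solved the case of two Gaussian classes. They proposed the general criterion $t_S\simeq\frac12\log\Lambda$, where $\Lambda$ is the top eigenvalue of the data covariance. Achilli, Benedetti, Biroli and Mézard [3] treated general classes by replacing each noised class with a Gaussian, and predicted $t_S\simeq\frac14\log n$ when the means coincide; see also [4]. The error of this replacement is not controlled, and it erases any difference between classes with the same mean and covariance. On the rigorous side, Li and Chen [5] and Li, Karan and Chen [6] bound the commitment window in terms of total variation distances between noised classes. For general classes, these distances remain to be computed.

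Marta and Causin [7, 8] take a geometric view, in which speciation is a bifurcation of the critical points of the noised density. In [7] they work on compact Riemannian manifolds, study the generic fold, and estimate speciation times for special mixtures of heat kernels. They also argue that the Laplace–Beltrami spectrum orders the stages of generation.

**Original contributions**

We compute the law of commitment for classes that are *pure*, meaning that each satisfies a Poincaré inequality and so has no bottleneck of its own. The main results are the following.

- **A universal commitment law.** The class probabilities evolve as for Brownian noising of point masses in a space of cumulant tensors. The estimate is nonasymptotic and holds for entire trajectories (Theorem 1).
- **A formula for the speciation time.** It is the solution of an explicit equation in the cumulants (Corollary 1).
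- **Optimality.** The time range cannot be extended, and purity cannot be dropped (Proposition 1).
- **An intrinsic version.** The same law holds at each fixed time on spheres and on powers of an arbitrary compact manifold (Theorem 2).
- **Stability.** The Euclidean law persists when the score error is small in the mean-square norm used in training (Proposition 2).

Low-signal expansions of relative entropy in terms of moments are known in fixed dimension [9]. Fathi [10] obtained high-dimensional bounds between a Poincaré measure and the Gaussian. Here, at the speciation time, both noised classes may be almost singular with respect to every Gaussian, so no Gaussian reference measure is available. Our result can also be read as a proof of the low-degree heuristic (see [11]) for noised pure classes.

Several tools come from earlier work. Appell tensors are central to recent work on the Kannan–Lovász–Simonovits problem [12, 13]. The cumulant bound of Lemma 1, with constants depending on the order, appears in [14, Appendix B]. The iteration in Lemma 3 adapts the higher-order Stein kernels of [10], and polynomial approximation of scores is used in [15]. Obtaining normality from small tensor contractions follows Nualart and Peccati [16]. The main new step is Proposition 3, which compares the scores of two non-Gaussian classes.

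Section 2 fixes the setting and Section 3 states the results. Section 4 treats learned scores, and Section 5 works out an example. The two main proofs are in Appendices A and B.

## 2 Noising processes and pure classes

### 2.1 The Euclidean process

The data law is $\sum_{a=1}^K w_a\mu_a$ on $\mathbb R^n$, with all $w_a>0$. We draw a label $A$ with law $w$, draw $X_0\sim\mu_A$, and run
$$dX_t=-X_t\,dt+\sqrt2\,dB_t .$$
Up to a deterministic factor, $X_t$ equals
$$Y=\sqrt s\,X_0+Z,\qquad s=s(t)=\frac1{e^{2t}-1},\qquad Z\sim\mathcal N(0,I).$$
Let $p_t$ be the density of $X_t$, let $p_t^a$ be its density given $A=a$, and let $S_t=\nabla\log p_t$ be the score. The reverse dynamics, with drift $x+2S_t(x)$, traverses the same random paths backward. Hence
$$\pi_t(a)=\mathbb P(A=a\mid X_t)$$
is the probability that the reverse trajectory now at $X_t$ ends in class $a$. We call $(\pi_t)$ the *commitment process*.

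**Definition 1.** A probability measure $\mu$ is *pure with constant* $C_P>0$ if $\operatorname{Var}_\mu f\le C_P\int|\nabla f|^2d\mu$ for every smooth $f\in L^2(\mu)$.

Examples include point masses, log-concave laws, products of pure laws, and Lipschitz images of pure laws [17]. In particular, the output of a Lipschitz generator fed with Gaussian noise is pure, even if it is supported on a low-dimensional set. Pure laws have a finite exponential moment.

### 2.2 The Riemannian process

On a compact connected manifold without boundary, the noising process is Brownian motion with generator $\frac12\Delta$, as in [7]. We define $\pi_t$ in the same way and use the Riemannian gradient in Definition 1.

## 3 General law of speciation

### 3.1 An introductory example: commitment without bifurcation

Take the classes $\mathcal N(0,I)$ and $\mathcal N(0,2I)$, a type of example considered in [3]. At every time, $p_t$ is radially decreasing and its only critical point is a nondegenerate maximum. Thus the density never bifurcates. Nevertheless, $|Y|^2$ has fluctuations of order $\sqrt n$, while its means under the two classes differ by $sn$. The trajectories therefore commit at $t=\frac14\log n+O(1)$.

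The relevant coordinate here is quadratic. In general, coordinates of every degree are needed.

### 3.2 Cumulant coordinates and universality

Let
$$\kappa_k^a=\nabla^k_\theta\log\int e^{\theta\cdot x}\mu_a(dx)\Big|_{\theta=0}$$
be the $k$-th cumulant tensor of class $a$. For any tensor, $|\cdot|$ is the Euclidean norm of its entries. Set
$$m=2\lceil\log n\rceil+4,\qquad D_{ab}(t)^2=\sum_{k=1}^m\frac{s(t)^k}{k!}\,|\kappa_k^a-\kappa_k^b|^2. \tag{3.1}$$

In the *point-mass model*, class $a$ is the single point $(\kappa_k^a)_{k\le m}$. One observes
$$\zeta_k(t)=\kappa_k^A+B_k\big(k!/s(t)^k\big),\qquad 1\le k\le m,$$
where the $B_k$ are independent standard Brownian motions in $(\mathbb R^n)^{\otimes k}$. Let $\pi_t^*$ be the posterior of $A$ given $\zeta(t)$. At a fixed time, this is the posterior in a mixture of $K$ unit Gaussians with weights $w_a$ and mutual distances $D_{ab}(t)$.

**Theorem 1 (Universal commitment law).** *There are universal constants $C,c>0$ with the following property. Let $\mu_1,\dots,\mu_K$ be pure with constant $C_P$. Let $t_0>0$ and $\varepsilon=\varepsilon(t_0):=C_P\,m\,s(t_0)$.*

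*(i) The diffusion and the point-mass model can be coupled, with the same label, so that*
$$\mathbb E\sup_{t\ge t_0}\|\pi_t-\pi_t^*\|_1\le CK\varepsilon^c .$$

*(ii) For every measurable $f:\mathbb R^n\to[0,1]$ and every $t\ge t_0$,*
$$\mathbb E\Big|\mathbb E[f(X_0)\mid X_t]-\sum_a\pi_t(a)\,\mu_a(f)\Big|\le\sqrt\varepsilon .$$

The proof is in Appendix A. For bounded $C_P$ and $K$, the errors vanish as soon as $t_0-\frac12\log\log n\to\infty$. Part (ii) says that, in this range, any given feature of the sample is predictable only through the class probabilities.

### 3.3 The speciation time

Two equally weighted unit Gaussians become bimodal at distance $2$, where their total variation distance is $\operatorname{erf}(1/\sqrt2)$. Accordingly, define the speciation time of classes $a,b$ by
$$t_S=\sup\{t:\ \mathrm{TV}(p_t^a,p_t^b)\ge\operatorname{erf}(1/\sqrt2)\}.$$

**Corollary 1.** *For two pure classes and every $t>0$,*
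$$\Big|\mathrm{TV}(p_t^a,p_t^b)-\operatorname{erf}\Big(\frac{D_{ab}(t)}{2\sqrt2}\Big)\Big|\le C\varepsilon(t)^c. \tag{3.2}$$
*Suppose $D_{ab}\not\equiv0$, and let $t^*$ solve $D_{ab}(t^*)=2$. If $\varepsilon(t^*)$ is below a universal constant, then*
$$|t_S-t^*|\le C\varepsilon(t^*)^c .$$
*Moreover,*
$$\tfrac12\log(1+r)\le t^*\le\tfrac12\log(1+2r),\qquad r=\max_{k\le m}r_k,\quad r_k=\Big(\frac{|\kappa_k^a-\kappa_k^b|^2}{4\,k!}\Big)^{1/k}.$$

*Proof.* For the balanced mixture of the two classes, the total variation distance equals $\mathbb E|\pi_t(a)-\pi_t(b)|$. Theorem 1 gives (3.2).

The ratio $D_{ab}^2/s$ is nondecreasing in $s$. Thus $D_{ab}^2\ge4(1+h)$ at $(1+h)s(t^*)$, and $D_{ab}^2\le4(1-h)$ at $(1-h)s(t^*)$. Take $h$ to be a large multiple of $\varepsilon(t^*)^c$. By (3.2) and the monotonicity of total variation, $s(t_S)$ lies between these two values. Since $|dt/d\log s|\le\frac12$, the second claim follows.

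Finally, $D_{ab}^2/4=\sum_k(sr_k)^k$ is at least $1$ at $s=1/r$ and is less than $1$ at $s=1/(2r)$. ∎

**Remark 1 (The covariance criterion).** Lemma 1 below gives $r_k\le4kC_Pn^{1/k}\le CC_P\sqrt n$ for $2\le k\le m$. The top covariance eigenvalue of the balanced mixture satisfies $r_1\le\Lambda\le r_1+C_P$. Hence
$$t_S=\tfrac12\log(1+\Lambda)+o(1)\qquad\text{whenever }\Lambda\gg C_P\sqrt n .$$
This proves the criterion of [2] for every such pair of pure classes. The scale $\sqrt n$ is sharp, as one sees by adding a mean shift to the example of Section 3.1.

**Remark 2 (Higher orders).** If the second term of (3.1) dominates and $|\kappa_2^a-\kappa_2^b|^2\asymp n$, we obtain the time $\frac14\log n+O(1)$ predicted in [3]. Now take the $n$-th powers of two fixed pure laws on $\mathbb R$ whose moments first differ at order $k$. Then $t_S=\frac1{2k}\log n+O(1)$. For $k\ge3$, a Gaussian approximation predicts no speciation for this pair.

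**Remark 3 (Where the bifurcation occurs).** For two classes and $D=D_{ab}$ of order one, the log-likelihood ratio divided by $D$ is close in law to
$$w_a\,\mathcal N(D/2,1)+w_b\,\mathcal N(-D/2,1).$$
This limiting density has a pitchfork at $D=2$ for equal weights, and a fold for unequal weights. Thus the bimodal picture of [7] applies to the limit law of this order parameter, even when $p_t$ has no bifurcation.

### 3.4 Optimality of the hypotheses

**Proposition 1.** *(i) For every $L$ there are $C_L$ and pairs of classes, pure with constant $12$, whose moments agree up to order $L\log n$ and for which $\mathrm{TV}(p_t^1,p_t^2)\to1$ at $s=C_L/\log n$.*

*(ii) There are pairs of classes, the first pure with constant $2$, for which $D_{12}\equiv0$ and $\mathrm{TV}(p_t^1,p_t^2)\to1$ at $s=n^{-1/2}$.*

By (i), no formula using $O(\log n)$ moments can describe all times $t=\frac12\log\log n-O(1)$.

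*Proof.* (i) Let $j$ be the least even integer above $L\log n$. Let $u$ have Fourier transform
$$\hat u(\omega)=\tanh^j(\pi\omega/4)\,e^{-\omega^2}.$$
We have $|\tanh(\pi\omega/4)|\le1$ on $|\operatorname{Im}\omega|\le1$, so shifting the contour gives $|u(x)|\le e^{-|x|}$. The densities $\frac12e^{-|x|}\pm\frac14u$ have the same moments of order less than $j$. They lie between $\frac12$ and $\frac32$ times the Laplace density, whose Poincaré constant is $4$. Their $n$-th powers are therefore pure with constant $12$.

Fix $\omega=\omega(L)$ so large that $\tanh^j(\pi\omega/4)\ge n^{-1/8}$ for large $n$, and put $s=4\omega^2/\log n$. The means of $\cos(\omega Y_i/\sqrt s)$ under the two classes differ by
$$\tfrac12\hat u(\omega)e^{-\omega^2/2s}\ge c_Ln^{-1/4}.$$
Averaging over $i$ separates the classes.

(ii) Let $\mu_1$ be uniform on the sphere of radius $\sqrt n$. By Carathéodory's theorem, some law $\mu_2$ on at most $(n+1)^m$ points $x_i$ of this sphere has the same moments up to order $m$. Consider the event
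$$\max_i\,Y\cdot x_i/\sqrt n\ge\tfrac12\sqrt{sn}.$$
Its probability tends to $1$ under $\mu_2$. Under $\mu_1$ each of these variables is subgaussian with variance proxy $1+s$, so the probability is at most $(n+1)^me^{-\sqrt n/16}\to0$. ∎

### 3.5 Speciation on compact Riemannian manifolds

Let $N$ be a fixed compact connected manifold without boundary. Let $\phi_1,\phi_2,\dots$ be its nonconstant real eigenfunctions, orthonormal for the normalized volume, with $-\Delta\phi_j=\lambda_j\phi_j$ and $0<\lambda_1\le\lambda_2\le\cdots$.

The nonconstant eigenfunctions of $N^n$ are the products $\prod_{i\in V}\phi_{j_i}(x_i)$, where $V$ is a nonempty set of sites. Their eigenvalues are $\lambda(V,j)=\sum_{i\in V}\lambda_{j_i}$. The *connected spectral coefficient* $c_a(V,j)$ is the joint cumulant of the variables $(\phi_{j_i}(x_i))_{i\in V}$ under $\mu_a$.

**Theorem 2.** *Fix $K$, the weights and $C_P$, and let $n\to\infty$ in either of the following settings.*

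*(a) The classes are pure with constant $C_P$ on $N^n$, the time satisfies $t\ge\gamma\log n$ for a fixed $\gamma>0$, and*
$$D_{ab}(t)^2=\sum_{\lambda(V,j)\le1/\gamma}e^{-\lambda(V,j)t}\,\big(c_a(V,j)-c_b(V,j)\big)^2. \tag{3.3}$$

*(b) The classes are pure with constant $C_P/n$ on the unit sphere $\mathbb S^{n-1}\subset\mathbb R^n$, the time satisfies $nt-\log\log n\to\infty$, and $D_{ab}$ is given by (3.1) with $s=ne^{-nt}$.*

*Then the Wasserstein distance between the law of $\pi_t$ and the law of the posterior in a mixture of unit Gaussians, with weights $w_a$ and mutual distances $D_{ab}(t)$, tends to zero.*

The proof is in Appendix B. Part (a) needs no curvature assumption. It gives a precise form to the spectral hierarchy proposed in [7]: each eigenvalue contributes through its connected coefficient.

## 4 Stability under score errors

Run the Euclidean reverse dynamics from $\mathcal N(0,I)$ at time $T$, with a learned score $\widehat S$ for which the equation is well posed. Put
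$$\mathcal E=\mathrm{KL}\big(p_T\,\|\,\mathcal N(0,I)\big)+\int_0^T\|\widehat S_t-S_t\|_{L^2(p_t)}^2\,dt .$$
For $f:\mathbb R^n\to[0,1]$, let $\hat f_t$ be the conditional mean of $f$ at the output of this sampler, given its state at time $t$.

**Proposition 2.** *For pure classes and $0<t\le T$, the Wasserstein-1 distance between the law of $\hat f_t$ and that of $\sum_a\pi_t^*(a)\mu_a(f)$ is at most $C\big(K\varepsilon(t)^c+\sqrt{\mathcal E}\big)$.*

*Proof.* Let $P$ and $Q$ be the exact and learned path laws. Girsanov's theorem gives $\mathrm{KL}(P\|Q)\le\mathcal E$ [18], so $\mathrm{TV}(P,Q)\le\sqrt{\mathcal E}$.

Let $f_t=\mathbb E_P[f\mid X_t]$ and $\sigma=\operatorname{sign}(f_t-\hat f_t)$. Since $\mathbb E_Q[(f-\hat f_t)\sigma]=0$,
$$\mathbb E_P|f_t-\hat f_t|=\mathbb E_P[(f-\hat f_t)\sigma]\le2\sqrt{\mathcal E}.$$
The laws of $\hat f_t$ under $P$ and $Q$ differ by at most $\sqrt{\mathcal E}$. Both parts of Theorem 1 now give the claim. ∎

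## 5 An illustrative case: von Mises–Fisher chains on $(\mathbb S^2)^n$

Let class $a$ have density proportional to $\exp(\beta_a\sum_ix_i\cdot x_{i+1})$, with distinct $\beta_a\in(0,\frac14)$. Each direction is then a von Mises–Fisher perturbation of the previous one. The Ricci curvature is $1$ and the Hessian of the exponent is bounded by $4\beta_a$. By the Bakry–Émery criterion [17], the class is pure with constant $(1-4\beta_a)^{-1}$.

Take $\gamma=\frac15$ in (3.3). Every $x_i$ is uniform, so the one-site coefficients vanish. Only pairs of coordinate functions $\sqrt3\,x^{(j)}$ remain, with total eigenvalue $4$. At distance $h$ along the chain, their covariance matrix is $\rho_a^hI_3$, where $\rho_a=\coth\beta_a-1/\beta_a$. Theorem 2 yields
$$t_S=\frac14\log\Big(\frac{3n}4\sum_{h\ge1}(\rho_a^h-\rho_b^h)^2\Big)+o(1),\qquad \mathrm{TV}(p^a_{t_S+x},p^b_{t_S+x})\to\operatorname{erf}\Big(\frac{e^{-2x}}{\sqrt2}\Big).$$

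## 6 Conclusion

For pure classes, speciation is governed by the distance (3.1). This distance determines the speciation times, the transition curves and the law of the commitment trajectories. On powers of a compact manifold, its role is played by the spectral distance (3.3).

Three questions remain open: (i) a pathwise version of Theorem 2; (ii) the law on other high-dimensional manifolds; (iii) mixtures with exponentially many classes, as in the collapse onto a training set.

## Appendix A. Proof of Theorem 1

By rescaling, assume $C_P=1$. At signal level $s$, write $\varepsilon=ms$. For part (i) we may assume $\varepsilon\le10^{-4}$. The letter $C$ denotes universal constants. Throughout, $X=X_0$ and $Y=\sqrt sX+Z$.

### A.1 Polynomial preliminaries

Let $\mathcal P_j$ be the polynomials of degree at most $j$ on $\mathbb R^n$, possibly tensor-valued. We use the Fock inner product
$$\langle f,g\rangle=\sum_j\frac{\nabla^jf(0)\cdot\nabla^jg(0)}{j!},$$
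with norm $\|\cdot\|$. The homogeneous parts $f_j$ are orthogonal, and multiplication by $p$ is adjoint to $p(\nabla)$. On $\mathcal P_m$ we have $\|\nabla f\|^2=\sum_jj\|f_j\|^2\le m\|f\|^2$.

Applying Leibniz's rule to $p(\nabla)(pf)$ and pairing with $f$ gives the classical identity [19]
$$\|pf\|^2=\sum_{j\ge0}\frac1{j!}\big\|(\nabla^jp)(\nabla)f\big\|^2. \tag{A.1}$$

Let $H=\exp(-\frac12\sum_i\partial_i^2)$, which maps monomials to Hermite polynomials. We use Hermite orthogonality, Gaussian hypercontractivity on $\mathcal P_m$, and the product formula:
$$\|Hf(Z)\|_{L^2}=\|f\|,\qquad\|Hf(Z)\|_{L^4}\le3^{m/2}\|f\|,\qquad Hf\,Hg=H\sum_j\frac{\nabla^jf\cdot\nabla^jg}{j!}. \tag{A.2}$$

### A.2 Appell calculus for one class

Fix a pure class with cumulants $\kappa_j$, and let $M(\theta)=\mathbb Ee^{\theta\cdot X}$. Its Appell tensors $P_j$ are defined by
$$\frac{e^{\theta\cdot x}}{M(\theta)}=\sum_j\frac{P_j(x)\cdot\theta^{\otimes j}}{j!}.$$
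For a tensor of order $i+j$, let $|\cdot|_{i,j}$ be its operator norm from $j$-tensors to $i$-tensors.

**Lemma 1.** *For any coefficient tensor $T$, possibly with extra free indices,*
$$\|T\cdot P_j(X)\|_{L^2}\le j!\,|T|,\qquad\|T\cdot P_j(X)\|_{L^4}\le3^jj!\,|T|.$$
*For $i,j\ge1$ we have $|\kappa_{i+j}|_{i,j}\le2^{i+j-2}\,i!\,j!$.*

*Proof.* We may take $T$ symmetric in the contracted indices. The derivatives of $T\cdot P_j$ of order less than $j$ have mean zero, and the $j$-th derivative is $j!\,T$. Applying the Poincaré inequality $j$ times gives the first bound.

For a centered vector-valued polynomial $u$,
$$\mathbb E|u|^4=\operatorname{Var}|u|^2+(\mathbb E|u|^2)^2\le4\|u\|_{L^4}^2\|\nabla u\|_{L^4}^2+\|\nabla u\|_{L^4}^4 .$$
Thus $\|u\|_{L^4}\le3\|\nabla u\|_{L^4}$, and iteration gives the second bound.

Finally,
$$\frac{M(\theta+\theta')}{M(\theta)M(\theta')}=1+\sum_{i,j\ge1}Q_{ij}\cdot(\theta^{\otimes i}\otimes\theta'^{\otimes j}),\qquad Q_{ij}=\frac{\mathbb E[P_i\otimes P_j]}{i!\,j!}.$$
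By the first bound, $|Q_{ij}|_{i,j}\le1$. Take logarithms and compare terms of bidegree $(i,j)$. On the left the coefficient is $\kappa_{i+j}/(i!j!)$. On the right it is a sum of tensor products of $Q$'s, with coefficients of modulus at most one, restricted to symmetric tensors. The sum is indexed by pairs of compositions of $i$ and $j$, so it has at most $2^{i+j-2}$ terms. Each has operator norm at most one. ∎

Define $W=M(\sqrt s\,\nabla)^{-1}H$. This is a bijection of each $\mathcal P_j$ that commutes with $\nabla$ and satisfies $\mathbb E\,Wf(Y)=f(0)$.

**Lemma 2.** *For $f\in\mathcal P_m$, put $Rf=Wf(Y)-Hf(Z)$. Then*
$$\|Rf\|_{L^2}\le2\sqrt s\,\|\nabla f\|\le2\sqrt\varepsilon\,\|f\|,\qquad\|Wf(Y)\|_{L^4}\le2\cdot3^{m/2}\|f\|.$$
*There is a positive semidefinite operator $\Gamma$ on $\mathcal P_m$, acting componentwise, such that*
$$\mathbb E[Wf(Y)\cdot Wg(Y)]=\langle f,(I+\Gamma)g\rangle,\qquad\|\Gamma f\|\le4\sqrt{\varepsilon s}\,\|\nabla f\|\le4\varepsilon\|f\|.$$

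*Proof.* Comparing generating functions gives
$$Wf(Y)=\sum_{j\ge0}\frac{s^{j/2}}{j!}\,H\nabla^jf(Z)\cdot P_j(X).$$
Apply Lemma 1 conditionally on $Z$, then (A.2). The $j$-th term has $L^2$ norm at most $s^{j/2}\|\nabla^jf\|$ and $L^4$ norm at most $3^{m/2}(3\sqrt\varepsilon)^j\|f\|$. Summing proves the first two bounds.

The expansion also gives $\mathbb E[Rf\mid Z]=0$. The cross terms in $\mathbb E[Wf\cdot Wg]$ therefore vanish, and we may take $\Gamma=R^*R$. ∎

Let $\nu$ be the density of $Y$, and let $\xi=-\nabla\log\nu$. Then $\xi(Y)=\mathbb E[Z\mid Y]$. Put $k=m/2$ and $\delta^2=n(16\varepsilon)^k$. Since $1296\,\varepsilon\le1/e$ and $k\ge\log n+2$,
$$3^m\delta=\sqrt{n(1296\,\varepsilon)^k}\le C\varepsilon. \tag{A.3}$$

**Lemma 3.** *There is a vector field $\tilde\xi\in\mathcal P_k$ with $\|\xi-\tilde\xi\|_{L^2(\nu)}\le\delta$.*

*Proof.* Let $U(X,Z)\in L^2$ be a polynomial of degree at most $j<m$ in $Z$, with coefficients depending on $X$. Write $\mathbb E[U\mid Z]=Hf(Z)$, where $f\in\mathcal P_j$ and $\|f\|\le\|U\|_{L^2}$.

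For a centered function $u(X)$, the Poincaré inequality and the Riesz theorem give a vector field $v$ such that $\mathbb E[u\varphi]=\mathbb E[v\cdot\nabla\varphi]$ for test functions $\varphi$, with $\|v\|_{L^2}\le\|u\|_{L^2}$. Apply this to each Hermite coefficient of $U-Hf(Z)$. We obtain a field $v(X,Z)$, of degree at most $j$ in $Z$ and norm at most $\|U\|_{L^2}$, satisfying
$$\mathbb E[(U-Hf(Z))\varphi(Y)]=\sqrt s\,\mathbb E[v\cdot\nabla\varphi(Y)]=\sqrt s\,\mathbb E[(Z\cdot v-\operatorname{div}_Zv)\,\varphi(Y)].$$
On fields of degree at most $j$, the map $v\mapsto Z\cdot v-\operatorname{div}_Zv$ has norm at most $\sqrt{j+1}$, since it is adjoint to the gradient.

Put $U'=\sqrt s\,(Z\cdot v-\operatorname{div}_Zv)-Rf$. It has degree at most $j+1$ in $Z$, and
$$\mathbb E[U\mid Y]=Wf(Y)+\mathbb E[U'\mid Y],\qquad\|U'\|_{L^2}\le4\sqrt\varepsilon\,\|U\|_{L^2}.$$
Start from $U=Z_i$ and iterate $k$ times. The polynomials collected have degree at most $k$, and the remainder has norm at most $(4\sqrt\varepsilon)^k$. Sum the squared errors over $i$. ∎

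**Proof of Theorem 1(ii).** Apply the first step above to a centered function $U$ of $X$ alone. The polynomial part is zero, so $\|\mathbb E[U\mid Y]\|_{L^2}\le\sqrt s\,\|U\|_{L^2}$ for every $s$. Writing $\mathbb E_a$ for expectation in class $a$, the left side of (ii) is at most
$$\sum_aw_a\,\mathbb E_a\big|\mathbb E_a[f\mid Y]-\mu_a(f)\big|\le\sqrt s. \qquad∎$$

### A.3 The difference of two cumulant series

Fix classes $a,b$. Put $T_l=s^{l/2}(\kappa_l^a-\kappa_l^b)$ for $1\le l\le m$, and $T_l=0$ otherwise. Define
$$G(\theta)=\sum_l\frac{T_l\cdot\theta^{\otimes l}}{l!},\qquad F=(e^G)_{\le m},\qquad g=(\nabla G)_{\le k},$$
where the subscripts denote truncation in degree. Then $D:=D_{ab}=\|G\|$. Put $d=\|\nabla G\|$.

Both $G$ and $F$ depend on $s$ through the dilation $\theta\mapsto\sqrt s\,\theta$. Hence
$$s\,\partial_sD^2=d^2,\qquad s\,\partial_s\|F\|^2=\|\nabla F\|^2. \tag{A.4}$$
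With $\eta=2\sqrt\varepsilon$, Lemma 1 gives, for $i,j\ge1$ and $i+j\le m$,
$$|T_{i+j}|_{i,j}\le(2\sqrt s)^{i+j}\,i!\,j!\le\eta^{i+j}\sqrt{i!\,j!}. \tag{A.5}$$
Taking $j=1$, we obtain
$$\frac{|T_l|^2}{(l-1)!}\le n\eta^{2l}\quad(l\ge2),\qquad\text{and so}\qquad\|\nabla G-g\|\le C\varepsilon. \tag{A.6}$$

**Lemma 4.** *The following estimates hold.*

*(a) $\|F\|\le Ce^{D^2}$ and $\|\nabla F\|\le(d+C\varepsilon)\|F\|$.*

*(b) $\|F(\nabla)g-g\|\le C\varepsilon\|F\|$.*

*(c) If $G'$ and $d'$ are associated with any pair of classes, then*
$$\big\|H\nabla G(Z)\cdot H\nabla G'(Z)-\langle\nabla G,\nabla G'\rangle\big\|_{L^2}\le C\varepsilon(d+d').$$

*Proof.* (a) Apply (A.1) to each component of $\nabla G$:
$$\|F\nabla G\|^2=\sum_{i\ge1}\frac1{(i-1)!}\Big\|\sum_{j\ge0}\frac{T_{i+j}\cdot\nabla^jF}{j!}\Big\|^2.$$
The terms with $j=0$ together have norm $d\|F\|$. For $j\ge1$, use the first bound in (A.5) and $\|\nabla^jF\|\le m^{j/2}\|F\|$. The term $(i,j)$, including its factor $1/\sqrt{(i-1)!}$, has norm at most $\sqrt i\,\eta^{i+j}\|F\|$. Summing gives $\|F\nabla G\|\le(d+C\varepsilon)\|F\|$.

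Since $\nabla F=(F\nabla G)_{\le m-1}$, the second assertion follows. By (A.4), $s\,\partial_s\log\|F\|^2\le2d^2+C\varepsilon^2$. Integrating from $s=0$ gives the first.

(b) The term of $F_j(\nabla)G_{i+j}$ has coefficient tensor $T_{i+j}\cdot\nabla^jF(0)/j!$. Thus, for $i,j\ge1$,
$$\|F_j(\nabla)\nabla G_{i+j}\|=\frac{|T_{i+j}\cdot\nabla^jF(0)|}{j!\sqrt{(i-1)!}}\le\sqrt i\,\eta^{i+j}\|F_j\|.$$
Since $F_0=1$, the polynomial $F(\nabla)g-g$ is a sum of such terms.

(c) By (A.2), the product equals $H$ applied to
$$\sum_{i\ge1}\ \sum_{j,j'\ge0}\frac{(T_{i+j}\cdot\theta^{\otimes j})\cdot(T'_{i+j'}\cdot\theta^{\otimes j'})}{(i-1)!\,j!\,j'!}.$$
The terms with $j=j'=0$ sum to $\langle\nabla G,\nabla G'\rangle$.

Consider a term with $j\ge\max(j',1)$. We use (A.5), the bound $|T'_l|\le\sqrt{(l-1)!}\,d'$, and the bound $\|U\cdot\theta^{\otimes l}\|\le\sqrt{l!}\,|U|$ for any $l$-tensor $U$. The norm of the term is at most
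$$\sqrt i\,\eta^{i+j}\binom{j+j'}{j}^{1/2}\binom{i+j'-1}{j'}^{1/2}d'\le\sqrt i\,(4\eta)^{i+j}d'.$$
These bounds sum to at most $C\varepsilon d'$. The terms with $j'>j$ are symmetric. ∎

### A.4 Comparison of two scores

Subscripts now indicate the class. Write $\|q\|_a$ for the norm in $L^2(\nu_a)$. Let $\ell=\log(\nu_a/\nu_b)$, so that $\nabla\ell=\xi_b-\xi_a$.

**Proposition 3.** *For every $z\ge0$,*
$$\mathbb E_a\Big[\big|\nabla\ell(Y)-H\nabla G(Z)\big|^2\,\mathbf 1_{\{\ell(Y)\le z\}}\Big]\le C\varepsilon\big(e^{2D^2}(1+d^2)+e^z\big).$$

*Proof.* *Step 1: a polynomial likelihood ratio.* On $\mathcal P_m$ we have $W_a^{-1}W_b=F(\nabla)$. Hence $\mathbb E_a[W_bf]=\langle F,f\rangle$. Set
$$\tilde F=(I+\Gamma_b)^{-1}F,\qquad\rho=W_b\tilde F .$$
Lemma 2 gives
$$\mathbb E_a[p]=\mathbb E_b[\rho\,p]\qquad\text{for all }p\in\mathcal P_m. \tag{A.7}$$
It also gives $\|\tilde F\|\le\|F\|$ and $\|\nabla(\tilde F-F)\|\le\sqrt m\,\|\Gamma_bF\|\le4\varepsilon\|\nabla F\|$. Consequently,
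$$\|(I+\Gamma_b)\nabla\tilde F-\nabla F\|\le C\varepsilon\|\nabla F\|. \tag{A.8}$$

*Step 2: testing against polynomial fields.* Let $q=W_bu=W_av$ be a vector field in $\mathcal P_k$. Then $v=F(\nabla)u$, and Lemma 2 gives $\|u\|\le\|q\|_b$ and $\|v\|\le\|q\|_a$. Integrate by parts under $\nu_a$, apply (A.7), and integrate by parts under $\nu_b$:
$$\begin{aligned}\mathbb E_a[(\tilde\xi_b-\xi_a)\cdot q]&=\mathbb E_a[\tilde\xi_b\cdot q-\operatorname{div}q]\\&=\mathbb E_b[\rho\,(\tilde\xi_b\cdot q-\operatorname{div}q)]\\&=\mathbb E_b[\nabla\rho\cdot q]+\mathbb E_b[\rho\,q\cdot(\tilde\xi_b-\xi_b)].\end{aligned}$$
By Hölder's inequality, Lemmas 2 and 3, and (A.3), the last term has modulus at most
$$4\cdot3^m\delta\,\|F\|\|u\|\le C\varepsilon\|F\|\|u\|.$$
By (A.8), the first term differs from $\langle\nabla F,u\rangle$ by at most $C\varepsilon\|\nabla F\|\|u\|$. Since $u$ and $v$ have degree at most $k$,
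$$\langle\nabla F,u\rangle=\langle F\nabla G,u\rangle=\langle\nabla G,F(\nabla)u\rangle=\langle g,v\rangle .$$
This differs from $\mathbb E_a[W_ag\cdot q]$ by at most $4\varepsilon d\|v\|$. Replacing $\xi_a$ by $\tilde\xi_a$ costs at most $\delta\|q\|_a$.

Put
$$e_a=\tilde\xi_b-\tilde\xi_a-W_ag,\qquad e_b=\tilde\xi_b-\tilde\xi_a-W_bg,\qquad\beta=C\varepsilon e^{D^2}(1+d).$$
With Lemma 4(a), we have proved the first of the bounds
$$|\mathbb E_a[e_a\cdot q]|\le\beta(\|q\|_a+\|q\|_b),\qquad|\mathbb E_b[e_b\cdot q]|\le\beta(\|q\|_a+\|q\|_b). \tag{A.9}$$
The second follows by exchanging $a$ and $b$, which replaces $G$ by $-G$.

*Step 3: closing the estimate.* We have $e_a-e_b=W_a(F(\nabla)g-g)$. Lemma 4(b) gives $\|e_a-e_b\|_a\le\beta$, after enlarging $C$. By symmetry, $\|e_a-e_b\|_b\le\beta$.

Take $q=e_a$ in (A.9), and put $x=\|e_a\|_a+\|e_a\|_b$. Then $\|e_a\|_a^2\le\beta x$ and $\|e_a\|_b^2\le2\beta x$. Thus $x\le6\beta$.

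Finally, under class $a$,
$$\nabla\ell(Y)-H\nabla G(Z)=e_a+R_ag+H(g-\nabla G)(Z)+(\tilde\xi_a-\xi_a)+(\xi_b-\tilde\xi_b).$$
The first four terms have total $L^2$ norm at most $6\beta+2\sqrt\varepsilon\,d+C\varepsilon$. On $\{\ell\le z\}$ we have $\nu_a\le e^z\nu_b$, so the last term has mean square at most $e^z\delta^2$ there. ∎

### A.5 Construction of the coupling

We condition on $A=a$ and parametrize by $s\in[0,s_0]$, where $s_0=s(t_0)$. From now on $\varepsilon=ms_0$.

*Step 1: the log-likelihood processes.* By Brownian time inversion, the observation can be written $U_s=sX+B_s$, with $Y=U_s/\sqrt s$. Let $\ell_b(s)=\log(\nu_a/\nu_b)(Y)$ and $h_b=(\xi_b-\xi_a)(Y)$. The posterior is proportional to $(w_be^{-\ell_b})_b$.

The likelihood of class $b$ is $\int e^{U_s\cdot x-s|x|^2/2}\mu_b(dx)$. Itô's formula gives
$$d\ell_b=\frac{h_b}{\sqrt s}\cdot d\bar B_s+\frac{|h_b|^2}{2s}\,ds,\qquad\ell_b(0)=0,$$
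where $\bar B_s=U_s-\int_0^s\mathbb E_a[X\mid U_u]\,du$ is a Brownian motion. There is no singularity at $0$, because $h_b/\sqrt s$ is a difference of posterior means and these converge to the prior means.

Let $G_b$ be the polynomial of the pair $(a,b)$. In the point-mass model, the log-likelihood ratios $\ell_b^*$ form a Gaussian process with independent increments in $s$. Its means are $\frac12\|G_b\|^2$ and its covariances are $\langle G_b,G_{b'}\rangle$. Both $e^{-\ell_b}$ and $e^{-\ell_b^*}$ are positive martingales in their own models.

*Step 2: the brackets are almost deterministic.* Set $L=\frac18\log(1/\varepsilon)\ge1$. Let $s_b$ be the first level at which $D_{ab}^2=L$, or $s_0$ if there is no earlier one. Let $\tau$ be the first $s$ at which some $\ell_b(s\wedge s_b)$ reaches $3L$. Define positive semidefinite matrices
$$\hat\Sigma_{bb'}=\frac{h_b\cdot h_{b'}}s\,\mathbf 1_{\{s\le s_b\wedge s_{b'}\}},\qquad\Sigma_{bb'}=\frac{\langle\nabla G_b,\nabla G_{b'}\rangle}s\,\mathbf 1_{\{s\le s_b\wedge s_{b'}\}}.$$
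Write $h_b^\circ=H\nabla G_b(B_s/\sqrt s)$. Integrate Proposition 3 with $z=3L$ against $ds/s$ and use (A.4):
$$\mathbb E_a\int_0^{\tau\wedge s_b}|h_b-h_b^\circ|^2\,\frac{ds}s\le C\varepsilon e^{3L},\qquad\mathbb E_a\int_0^{s_b}|h_b^\circ|^2\,\frac{ds}s\le L .$$
The Cauchy–Schwarz inequality and Lemma 4(c) now give
$$J:=\mathbb E_a\int_0^{\tau\wedge s_0}\sum_{b,b'}|\hat\Sigma_{bb'}-\Sigma_{bb'}|\,ds\le CK^2\sqrt\varepsilon\,e^{2L}=CK^2\varepsilon^{1/4}.$$
We may assume $J\le1$, since otherwise the theorem is trivial.

*Step 3: coupling up to the levels $s_b$.* On an enlarged space, the martingale part of $(\ell_b(s\wedge s_b))_b$ equals $\int\hat\Sigma^{1/2}dB'$ for a $K$-dimensional Brownian motion $B'$. Define
$$\ell_b^*(s\wedge s_b)=\Big(\int_0^s\Sigma^{1/2}dB'\Big)_b+\frac12\int_0^s\Sigma_{bb}\,du .$$
This has the law of the stopped point-mass process. Sample the rest of the point-mass model conditionally on it.

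The Powers–Størmer inequality [20] states that $|\hat\Sigma^{1/2}-\Sigma^{1/2}|^2$ is at most the trace norm of $\hat\Sigma-\Sigma$. That norm is at most the sum of the absolute entries. By Doob's inequality, the error
$$\mathcal D=\sup_{s\le\tau\wedge s_0}\max_b|\ell_b(s\wedge s_b)-\ell_b^*(s\wedge s_b)|$$
satisfies $\mathbb E_a\mathcal D\le2\sqrt J+J/2\le CK\varepsilon^{1/8}$.

If $\tau\le s_0$ and $\mathcal D\le1$, then some stopped $\ell_b^*$ reaches $2L$. Each has drift at most $L/2$ and variance at most $L$, so this has probability at most $Ke^{-L}$.

*Step 4: classes that are already excluded.* Suppose $s_b<s_0$. Then $\ell_b^*(s_b)\sim\mathcal N(L/2,L)$, which is at least $L/4$ except with probability $e^{-L/32}$. If either log-likelihood process is at least $L/4-1$ at $s_b$, the maximal inequality for positive martingales shows that it later falls below $L/8$ with probability at most $e^{1-L/8}$.

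Thus, outside an event of probability $CKe^{-L/32}$, we have $\tau>s_0$ and
$$\pi(b),\ \pi^*(b)\le\frac{w_b}{w_a}\,e^{-L/8}\qquad\text{for all }b\text{ and }s_b<s\le s_0 .$$
Deleting these classes and renormalizing changes a posterior by twice the deleted mass in $\ell^1$. On the remaining classes, the log-weights of the two posteriors differ by at most $\mathcal D$, so the renormalized posteriors differ by at most $2\mathcal D$.

Multiply by $w_a$ and sum over $a$. We obtain
$$\mathbb E\sup_{t\ge t_0}\|\pi_t-\pi_t^*\|_1\le CKe^{-L/32}=CK\varepsilon^{1/256}.$$
This proves Theorem 1(i). ∎

## Appendix B. Proof of Theorem 2

We use two observations. First, if two joint laws of label and observation are close in total variation, then the laws of their posteriors are close.

Second, the law of the Gaussian posterior is continuous in the distances $D_{ab}\in[0,\infty]$. Indeed, under class $a$ the log-likelihood ratios have means $\frac12D_{ab}^2$ and covariances $\frac12(D_{ab}^2+D_{ab'}^2-D_{bb'}^2)$, and those with $D_{ab}\to\infty$ tend to $+\infty$ in probability.

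By passing to subsequences, we may assume that all the distances converge.

### B.1 Powers of a compact manifold

Constants may depend on $N$, $\gamma$ and $C_P$. Put $s=n^{-\gamma\lambda_1/2}$.

*Step 1: spectral truncation.* Fix $J$ with $\lambda_{J+1}>4/\gamma$, and let
$$u(x)=\big(e^{-\lambda_jt/2}\phi_j(x)\big)_{j\le J}.$$
Then $|u|+|\nabla u|\le Cs$. By the uniformly convergent eigenfunction expansion, the heat kernel of $N$ is within $Cn^{-2}$ of
$$Q(x,y)=1+\sum_{j\le J}u_j(x)\phi_j(y).$$
For large $n$ this is a Markov kernel. Using it at all $n$ sites costs $O(1/n)$ in total variation.

*Step 2: comparison with Gaussian noise.* For $\alpha\in[\frac12,2]$, replace each $x\in N$ by an independent random point $X'\in\mathbb R^J$ with density
$$1+\alpha\sqrt{e/s}\,\sum_ju_j(x)\sin z_j$$
relative to $\mathcal N(0,I)$. This density is $1+O(\sqrt s)$. Let $Q_\alpha(x,\cdot)$ be the law of $\sqrt sX'+Z$. Its density relative to $\mathcal N(0,(1+s)I)$ is $1+\alpha\,u(x)\cdot\chi(y)$, where
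$$\chi_j(y)=s^{-1/2}e^{s/(2+2s)}\sin\frac{\sqrt s\,y_j}{1+s}.$$
The $\chi_j$ are centered and orthogonal, with norms tending to one. Both $Q$ and $Q_\alpha$ have density $1+o(1)$, uniformly, relative to their reference measures.

For a signed measure $\sigma$ and a positive measure $\varrho$, put $I_Q(\sigma,\varrho)=\int(\sigma Q)^2/(\varrho Q)$. If $\varrho$ is a probability measure, write $\sigma=z\varrho+\sigma_0$ with $\sigma_0$ of mass zero. Then, uniformly,
$$I_Q=z^2+(1+o(1))|\sigma_0(u)|^2,\qquad I_{Q_\alpha}=z^2+(\alpha^2+o(1))|\sigma_0(u)|^2 .$$
So there are $\alpha_\pm\to1$ such that $I_{Q_{\alpha_-}}\le I_Q\le I_{Q_{\alpha_+}}$ for all $\sigma,\varrho$. This is the "less noisy" comparison of [21].

The inequalities pass to product kernels. To see this, replace one factor at a time. With the other outputs fixed, $\sigma$ and $\varrho$ induce a signed and a positive measure at that site, to which the inequality applies.

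Take $\sigma=\sum_aw_a\mu_a$ and $\varrho=\sum_av_aw_a\mu_a$ with all $v_a>0$. Then $I=\mathbb E[1/(v\cdot\pi)]$. These expectations determine the law of $\pi$, since their expansion about $v=(1,\dots,1)$ gives all its moments. It therefore suffices to prove the theorem for $Q_\alpha$, for any $\alpha\to1$.

*Step 3: the new classes are pure.* Given $X$, the law of $X'\in\mathbb R^{nJ}$ is a product of small bounded perturbations of a Gaussian. It is pure with constant $3$.

The derivative of $\mathbb E[f(X')\mid X]$ at site $i$ is the conditional covariance of $f$ with the $x_i$-derivative of the $i$-th log-density. These derivatives are conditionally independent, centered and bounded by $C\sqrt s\le1$. Bessel's inequality gives
$$\big|\nabla\,\mathbb E[f\mid X]\big|^2\le\operatorname{Var}(f\mid X).$$
By the law of total variance, each new class is pure with constant $3(1+C_P)$. Theorem 1 therefore applies with $\varepsilon\to0$. It remains to compute the distances $D'_{ab}$ of the new classes.

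*Step 4: the distances.* Fix an integer $k_0\ge4/(\gamma\lambda_1)$. By (A.6), orders above $k_0$ contribute $o(1)$ to $D'_{ab}$.

Put $\omega_{ij}=s^{-1/2}\sin(\sqrt s\,\theta_{ij})$. Then
$$\mathbb E_ae^{\sqrt s\,\theta\cdot X'}=e^{s|\theta|^2/2}\,\mathbb E_a\prod_i\big(1+\alpha\,u(X_i)\cdot\omega_i\big).$$
By the moment–cumulant formula, the last expectation is the sum of $\prod_Vz_V^a$ over all families of disjoint nonempty sets of sites, where
$$z_V^a=\alpha^{|V|}\sum_{j\in\{1,\dots,J\}^V}e^{-\lambda(V,j)t/2}\,c_a(V,j)\prod_{i\in V}\omega_{ij_i}.$$
The formal Mayer expansion [22, Chapter 5] writes its logarithm as $\sum_Vz_V^a$ plus products $z_{V_1}^a\cdots z_{V_r}^a$ with $r\ge2$. In each product the intersection graph of the sets is connected, and the coefficient is bounded in terms of $r$.

The law of $(u(X_i))_i$ is pure with constant $Cs^2$. Lemma 1, together with $|u|\le Cs$ for single sites, gives
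$$\max_i\sum_{V\ni i,\ |V|\le k_0}\|z_V^a\|^2\le Cs^2, \tag{B.1}$$
where the Fock norm is taken in $\omega$.

In degree at most $k_0$, the Fock norm is equivalent to the $\ell^2$ norm of the coefficients, and each monomial arises from boundedly many products. In the difference between classes $a$ and $b$, telescope each product so that one factor is $z_V^a-z_V^b$. Sum over the other sets along a spanning tree of the intersection graph rooted at $V$, using (B.1). The terms with $r\ge2$ then have squared norm at most
$$Cs^2\sum_{|V|\le k_0}\|z_V^a-z_V^b\|^2 .$$
Substituting $\omega=\omega(\theta)$ and truncating changes norms by a factor $1+O(s)$, since each monomial acquires boundedly many terms in the same variables with coefficients $O(s)$. Hence
$$D_{ab}'^{\,2}=(1+o(1))\sum_{|V|\le k_0}\|z_V^a-z_V^b\|^2+o(1).$$

Finally, apply Lemma 1 to the unscaled eigenfunctions. The coefficients $c_a(V,j)$ occurring here have squared sum at most $Cn$. Only finitely many eigenvalues occur, so those above $1/\gamma$ contribute $o(1)$. All terms of (3.3) do occur, by the choice of $J$ and $k_0$. Thus $D'_{ab}=(1+o(1))D_{ab}+o(1)$, which proves (a). ∎

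### B.2 Spheres

Rescale the sphere to radius $\sqrt n$ and replace $nt/2$ by $t$. The generator is now $\Delta$; call its kernel $P_t$. The classes are pure with constant $C_P$ as measures on $\mathbb R^n$.

Start the Ornstein–Uhlenbeck process at a point $x$ of this sphere. The law of its radius does not depend on $x$. By the skew-product decomposition, given the radial path, the point $\sqrt nX_t/|X_t|$ has law $P_{t'}(x,\cdot)$, where
$$t'=\int_0^t\frac n{|X_u|^2}\,du .$$
The variable $|X_u|^2/n$ has mean $1$ and variance at most $C/n$. Its inverse second moment is bounded, since $\mathbb Ee^{-z|X_u|^2}\le(1+2z)^{-n/2}$ for $z\ge0$. Hence $\mathbb E|t'-t|\le Ct/\sqrt n$.

Let $c_u$ be the cosine of the angle between $x$ and spherical Brownian motion started at $x$. It satisfies
$$dc=-(1-\tfrac1n)\,c\,du+\sqrt{2(1-c^2)/n}\,dB,\qquad\mathbb Ec_u^2\le e^{-2u}+\tfrac1n .$$
Couple $P_u(x,\cdot)$ and $P_{u+h}(x,\cdot)$ on a common random meridian, with cosines $c_u$ and $c_{u+h}$. When both have modulus at most $\frac12$, the distance between the points is at most $2\sqrt n\,|c_{u+h}-c_u|$.

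Nonnegative Ricci curvature gives $\mathrm{TV}(P_1(y,\cdot),P_1(y',\cdot))\le\operatorname{dist}(y,y')$ [17]. Therefore
$$\mathrm{TV}\big(P_{u+1}(x,\cdot),P_{u+1+h}(x,\cdot)\big)\le C\big(\sqrt n\,he^{-u}+h+\sqrt h+e^{-2u}+\tfrac1n\big).$$

Suppose $t\le\log n$. Since $t\to\infty$, we have $|t'-t|\le t^2/\sqrt n$ with probability tending to one. The last bound then gives $\mathbb E\,\mathrm{TV}(P_{t'}(x,\cdot),P_t(x,\cdot))\to0$, uniformly in $x$. Up to $o(1)$ in total variation, the Euclidean observation thus consists of the spherical observation and an independent radius. Theorem 1 proves (b), because $s(t)^k=(1+o(1))e^{-2kt}$ uniformly for $k\le m$.

At $t=\log n$, all $D_{ab}$ tend to zero, by (A.6) and $|\kappa_1^a|\le\sqrt n$. The claim for later times follows from the monotonicity of total variation. ∎

## References

1. G. Raya, L. Ambrogioni. Spontaneous symmetry breaking in generative diffusion models. NeurIPS, 2023.
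2. G. Biroli, T. Bonnaire, V. de Bortoli, M. Mézard. Dynamical regimes of diffusion models. *Nat. Commun.* 15, 2024.
3. B. Achilli, M. Benedetti, G. Biroli, M. Mézard. Theory of speciation transitions in diffusion models with general class structure. arXiv:2602.04404.
4. F. Handke, D. Stančević, F. Koulischer, T. Demeester, L. Ambrogioni. The entropic signature of class speciation in diffusion models. arXiv:2602.09651.
5. M. Li, S. Chen. Critical windows: non-asymptotic theory for feature emergence in diffusion models. ICML, 2024.
6. M. Li, A. Karan, S. Chen. Blink of an eye: a simple theory for feature localization in generative models. ICML, 2025.
7. A. Marta, P. Causin. A theory of speciation in generative diffusion models on compact Riemannian manifolds. arXiv:2608.23798.
8. P. Causin, A. Marta. Mechanisms of speciation in generative diffusion models. arXiv:2611.39958.
9. A. S. Bandeira, J. Niles-Weed, P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* 2, 2019.
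10. M. Fathi. Higher-order Stein kernels for Gaussian approximation. *Studia Math.* 256, 2021.
11. J.-T. Hsieh, D. M. Kane, P. K. Kothari, J. Li, S. Mohanty, S. Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850.
12. K. Balasubramanian, S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.
13. S. Li, I. Zadik. Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831.
14. *The serial sampling exponent under functional inequalities.* arXiv:2612.37448.
15. K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.
16. D. Nualart, G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33, 2005.
17. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
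18. S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. R. Zhang. Sampling is as easy as learning the score. ICLR, 2023.
19. B. Reznick. An inequality for products of polynomials. *Proc. Amer. Math. Soc.* 117, 1993.
20. R. T. Powers, E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16, 1970.
21. A. Makur, Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* 64, 2018.
22. S. Friedli, Y. Velenik. *Statistical Mechanics of Lattice Systems.* Cambridge University Press, 2017.
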